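# The Query Cost of Certifying Stabilization Time in Stochastic Control Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how much of a stochastic control system a sound verifier must inspect in order to bound its stabilization time. A 1-Lipschitz ranking supermartingale (RSM) with values in $[0,1]$ and expected decrease $\epsilon$ bounds the expected stabilization time by $1/\epsilon$. Checking it on uniform grids over $m$ state and $p$ disturbance dimensions takes order $\epsilon^{-(m+p)}$ cells. We determine what is lost, in the worst case, by inspecting $R$ times fewer cells. The verifiers we consider know a Lipschitz constant of the dynamics, and otherwise see the dynamics only through convex enclosures over boxes. For fixed dimensions, $R=\epsilon^{-\beta}$ with $0<\beta<p$, and $\epsilon\to0$, we prove two matching results. (a) On an explicit system with a linear RSM, no such verifier can certify a time below $R^{(1-o(1))/\epsilon}$, whichever boxes and certificate it chooses. (b) Given an RSM as above, a sampling verifier that never errs certifies $R^{(1+o(1))/\epsilon}$. For almost-sure stability without a time bound, the zero-error randomized cost is $\Theta(\epsilon^{-m})$, while deterministic verifiers that use point evaluations need $\Theta(\epsilon^{-(m+p)})$.

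## Introduction

Before a learned control policy is deployed in a safety-critical setting, one would like a proof that it returns the system to a safe region, and that it does so quickly. Lechner et al. (2022) obtain both guarantees for stochastic systems by learning a *ranking supermartingale (RSM)*. This is a nonnegative function whose expected value drops by $\epsilon$ in every step taken outside the region.

Their verifier uses two nested discretizations. It places a grid on the state space, and at each grid point it bounds an expected value by partitioning the disturbance space. The authors name the size of the state grid as the limiting factor and propose non-uniform discretization as a possible remedy. They partition the disturbance space because sampling would give only a statistical estimate of the expected value.

It is not clear how much of this work is needed. A verifier could refine its cells adaptively, use tighter enclosures than interval arithmetic, or switch to another certificate. It could also accept a slightly worse time bound in return for much less work.

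In this work, we show that none of these options helps in the worst case, as long as the verifier relies on a Lipschitz constant and on convex enclosures of the dynamics over boxes. Once the number of boxes falls a sufficiently large constant factor below that of the double grid, the best certifiable time rises from order $1/\epsilon$ to exponential in $1/\epsilon$. We also show that stability alone is much cheaper. Given an RSM, four evaluations of the dynamics per state cell suffice on average for a formal proof, in any disturbance dimension. Table 1 gives the resulting trade-off.

| Budget of $\epsilon^{-\alpha}$ queries | Best certifiable bound on the expected time |
|---|---|
| $0<\alpha<m$ | none, and stability cannot be certified |
| $m<\alpha<m+p$ | $\exp\big((m+p-\alpha+o(1))\,\epsilon^{-1}\ln\epsilon^{-1}\big)$ |
| $\alpha>m+p$ | $(1+o(1))/\epsilon$ |

*Table 1: Worst case over systems on the unit cube with a 1-Lipschitz RSM that has values in $[0,1]$ and decrease $\epsilon\to0$. The dimensions and the Lipschitz bound $L\ge2$ on the dynamics are fixed.*

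**Contributions** We prove the following results.

1. A lower bound on the time that can be certified from $Q$ box queries, for every $Q$. It holds even if each query returns the exact convex hull of the graph of the dynamics (Theorem 1).
2. Deterministic verifiers that use point evaluations need the double grid even for stability alone (Theorem 2).
3. A zero-error sampling verifier matches the first bound, including the leading constant in the exponent (Theorem 3 and Corollary 1).
4. For verifiers that read the weights of ReLU dynamics, polynomial-size proofs of subexponential time bounds would imply $\mathsf{NEXP}\not\subseteq\mathsf{P/poly}$ (Theorem 4).

## Related Work

**Neural supermartingale certificates** RSMs come from termination analysis (Chakarov and Sankaranarayanan 2013). The method of Lechner et al. (2022) was extended to reach-avoid properties by Žikelić et al. (2023). Later verifiers reduce the cost through linear relaxations with branch and bound (Mathiesen, Calvert, and Laurenti 2023), or through local refinement and logarithmic certificates (Badings et al. 2025). Both still partition the disturbance space. For deterministic systems, Bailkoski et al. (2026) replace the network by an adaptive piecewise-affine certificate. We know of no earlier lower bound on the stabilization time that such methods can certify with a given number of cells.

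**Lower bounds for Lipschitz functions** Deterministic integration of a Lipschitz function of $p$ variables to accuracy $\epsilon$ takes order $\epsilon^{-p}$ evaluations (Sukharev 1979; Novak 1988). Certified Lipschitz optimization has instance-dependent bounds of a similar kind (Bachoc, Cesari, and Gerchinovitz 2021; Zhao 2026). These are the closest earlier lower bounds, and we borrow their device of perturbing a function away from the queried points. They concern a single integral or maximum, so they do not exclude a cheaper proof through a different certificate. Theorem 3 shows that cheaper proofs do exist. Our lower bound must therefore change the long-run behavior of the system, and it must do so without changing any enclosure.

**Qualitative proof rules and sampling** Almost-sure termination follows if a bounded variant decreases by a fixed amount with probability bounded away from zero (McIver and Morgan 2005). Our verifier uses a quantitative form of this rule. It also uses an exponential change of certificate, a standard tool that Badings et al. (2025) apply with the opposite sign. Its variable step length follows the non-uniform coverings of Evtushenko (1971). Akshay, Bansal, and Mahla (2026) certify almost-sure reachability from samples in finite MDPs. Their guarantee is statistical and assumes a lower bound on transition probabilities, whereas ours is formal and assumes Lipschitz dynamics.

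## Preliminaries

We consider a closed-loop system
$$\mathbf x_{t+1}=F(\mathbf x_t,\omega_t),\qquad F(\mathbf x,\omega)=f(\mathbf x,\pi(\mathbf x),\omega),$$
with dynamics function $f$, policy $\pi$ and independent disturbances $\omega_t\sim d$.

**Model assumptions** The state space is $\mathcal X=[0,1]^m$ and the disturbance space is $\mathcal N=[0,1]^p$, with $m,p\ge1$. We put $k=m+p$ and write $x_1$ for the first coordinate of $\mathbf x$. All distances and Lipschitz constants refer to the $l_1$-norm. The target $\mathcal X_s\subseteq\mathcal X$ is a Borel set with non-empty interior. A map $F:\mathcal X\times\mathcal N\to\mathcal X$ is *admissible* if it is $L$-Lipschitz and maps $\mathcal X_s\times\mathsf{support}(d)$ into $\mathcal X_s$.

**Stability and stabilization time** We call $F$ *stable* if $\mathcal X_s$ is almost-surely (a.s.) asymptotically stable, that is, $\mathrm{dist}(\mathbf x_t,\mathcal X_s)\to0$ a.s. from every initial state. Let $T_{\mathcal X_s}$ be the first hitting time of $\mathcal X_s$, and let
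$$\mathsf T(F)=\sup_{\mathbf x\in\mathcal X}\mathbb E_{\mathbf x}[T_{\mathcal X_s}].$$

**Ranking supermartingales** For $\epsilon>0$, an *$\epsilon$-RSM* is a continuous $V:\mathcal X\to[0,\infty)$ such that
$$\mathbb E_{\omega\sim d}[V(F(\mathbf x,\omega))]\le V(\mathbf x)-\epsilon\quad\text{for all }\mathbf x\notin\mathcal X_s.$$
It is *normalized* if it is 1-Lipschitz and at most $1$. Any Lipschitz RSM can be normalized by scaling $V$ and $\epsilon$.

**Proposition 1** (Lechner et al. 2022, Theorems 1 and 2(1))**.** *If an admissible $F$ has an $\epsilon$-RSM $V$, then $F$ is stable and $\mathsf T(F)\le\max V/\epsilon$.*

**Verifiers** A verifier is given $L$, $d$, $\mathcal X_s$, $\epsilon$ and a 1-Lipschitz candidate $V:\mathcal X\to[0,1]$. It may be adaptive and randomized, and we count only its accesses to $F$.

**Definition 1.** A *query* is a closed axis-parallel box $B\subseteq\mathcal X\times\mathcal N$, possibly degenerate. Its *answer* is the convex hull of $\{(\mathbf z,F(\mathbf z)):\mathbf z\in B\}$. It is a *point query* if $B$ is a single point. A verifier may return Unknown, claim that $F$ is stable, or claim a finite upper bound on $\mathsf T(F)$. It is *sound* if no run on an admissible $F$ ends in a false claim.

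Soundness is required whether or not the candidate is an RSM, and the verifier is free to ignore the candidate. Every convex enclosure of the graph of $F$ over $B$ contains the answer to $B$. A query therefore constrains $F$ at least as tightly as interval arithmetic or any linear relaxation on that box. The verifier of Lechner et al. (2022) uses the boxes $\{\mathbf x\}\times\mathcal N_j$, where $\mathbf x$ is a grid point and $\mathcal N_j$ is a disturbance cell.

## Theoretical Results

**Lower bound on the certifiable time** Our main result gives one system that stabilizes quickly, but that no small collection of boxes distinguishes from a very slow system.

**Theorem 1.** *Let $0<\delta\le1/2$, $0<\epsilon\le\delta/50$ and $c=\delta^2/5000$. Let $L=2$, let $d$ be uniform and let $\mathcal X_s=\{\mathbf x:x_1\le\delta/4\}$. There is an admissible $F_0$ for which $V(\mathbf x)=x_1$ is a normalized $\epsilon$-RSM and $(1-\delta)/\epsilon\le\mathsf T(F_0)\le1/\epsilon$. It is a ReLU network with skip connections and $O(\log(k/\epsilon))$ hidden units.*

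*For every $Q\ge1$ and every collection of at most $Q$ boxes, there is an admissible $G$ that gives the same answers as $F_0$ and has the following properties.*

1. $\displaystyle \mathsf T(G)\ \ge\ \Big(\frac{(ck/\epsilon)^{k}}{Q}\Big)^{(1-\delta)/\epsilon}.$
2. *If $Q<(cm/\epsilon)^m$, then $G$ is not stable.*

A run on $F_0$ that queries these boxes is also a run on $G$, so a sound verifier can only claim what is true of $G$. This applies to each individual run, even one that guesses the best possible boxes. For example, with $\delta=1/2$, any run with at most $\frac12(ck/\epsilon)^k$ queries certifies nothing below $2^{1/(2\epsilon)}$, although the true time is at most $1/\epsilon$.

The proof is in the Supplementary Material, and we outline it here. Under $F_0$ the coordinate $x_1$ usually moves down by about $\epsilon$. It moves up when the sum of all state and disturbance coordinates lies in one of many thin periodic bands. By periodicity, the convex hull over a box is determined near the corners of the box. Away from the queried corners, we can therefore replace downward moves by upward ones without changing any answer. On some line in the state space, the result is a walk that must take about $1/\epsilon$ unlikely steps to reach the target.

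The bands have a second purpose. A verifier might inspect a few thin layers of the state space completely, in order to show that the walk never returns through them. Since $F_0$ itself moves up with probability at least $\delta/16$, no layer can serve in this way. The costs of all the unlikely steps then multiply.

**Lower bound for deterministic verifiers** For stability alone, Theorem 1 demands only order $\epsilon^{-m}$ queries. A verifier that evaluates the dynamics at points cannot reach this cost deterministically.

**Theorem 2.** *Let $0<\epsilon\le1/8$ and $L=2$, let $d$ be uniform, and let $\mathcal X_s=\{\mathbf x:x_1\le1/2\}$ and $V(\mathbf x)=x_1$. Suppose that a sound deterministic verifier uses only point queries and certifies stability of every admissible $F$ for which $V$ is an $\epsilon$-RSM. Then it makes at least $(k/(90\epsilon))^k$ queries on some such $F$.*

In the proof, an adversary makes the system stall at every disturbance that the verifier tries near a given state. It can continue until these disturbances fill a constant fraction of $\mathcal N$. Until then, the verifier cannot exclude a fixed point.

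**Scope** Both theorems are worst-case statements about the access model of Definition 1. They do not cover statistical guarantees, non-convex enclosures, or verifiers that know more about the dynamics, for instance that the disturbance is additive.

## Method for Stability Verification on a Budget

We now give a verifier that matches Theorem 1. It has a slack parameter $\delta\in(0,1)$ and an integer parameter $R\ge1$, the factor by which it thins the disturbance grid. Put
$$K=L+1,\qquad\theta=(1-\delta)\epsilon,\qquad\tau=\frac{\delta\epsilon}{4K},\qquad n=\lceil m/\tau\rceil,\qquad M=\lceil p/\tau\rceil^p.$$

### Discretization

We divide $\mathcal X$ into $n^m$ equal cubes and group them into $n^{m-1}$ *columns* parallel to the first axis. We partition $\mathcal N$ into $M$ equal cubes $\mathcal N_j$ with centers $\omega^j$. All cells have diameter at most $\tau$.

Next, we split the disturbance distribution into $R$ *blocks* of equal mass. Cut $[0,1)$ into consecutive intervals $I_j$ of lengths $d(\mathcal N_j)$. The weight of cell $j$ in block $r$ is
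$$w_{rj}=R\cdot\mathrm{length}\big(I_j\cap[\tfrac{r-1}{R},\tfrac rR)\big).$$
At most $M+R-1$ of these weights are nonzero.

### Verifier

The verifier sweeps each column. In one *trial* it draws a block, measures the mean decrease of $V$ on that block, and skips as many cells as the measured decrease justifies.

**Algorithm 1: Verification from random blocks**

> **for** each column, with cells $C_1,\dots,C_n$ in order **do**
> 
> &emsp;$i\leftarrow1$
> 
> &emsp;**while** $i\le n$ **do**
> 
> &emsp;&emsp;**if** $C_i\subseteq\mathcal X_s$ **then** $i\leftarrow i+1$ and **continue**
> 
> &emsp;&emsp;pick $\mathbf x\in C_i\setminus\mathcal X_s$, then draw $r$ uniformly from $\{1,\dots,R\}$
> 
> &emsp;&emsp;$Y\leftarrow\sum_{j:\,w_{rj}>0}w_{rj}\big(V(\mathbf x)-V(F(\mathbf x,\omega^j))\big)$
> 
> &emsp;&emsp;$J\leftarrow\max\{0,\lfloor(Y-\theta)/(K\tau)\rfloor-1\}$
> 
> &emsp;&emsp;$i\leftarrow i+J$
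> 
> **Return** the bound $1/\theta$ if $R=1$, and $(e/\theta)\,R^{1/\theta}$ otherwise

**Theorem 3.** *Let $F$ be admissible for any distribution $d$ on $\mathcal N$, let $V:\mathcal X\to[0,1]$ be 1-Lipschitz, and let $\epsilon,\delta\in(0,1)$.*

1. *Whenever Algorithm 1 returns, $F$ is stable and $\mathsf T(F)$ is at most the returned bound.*
2. *If $V$ is an $\epsilon$-RSM, then Algorithm 1 returns a.s., after at most $2n^m(M/R+1)$ point queries in expectation.*

For $R>1$ the algorithm does not establish that $V$ is an RSM. It establishes that, at every state outside the target, $V$ decreases on average over some block of mass $1/R$. This makes a concave function of $V$ an RSM, whatever happens on the other blocks. The random draws affect only how long the search for good blocks takes. If the candidate may be invalid, one can return Unknown after twice the stated number of queries. A valid candidate is then still accepted with probability at least $1/2$.

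### Optimality

With $R=1$ the algorithm is a deterministic double-grid verifier. With $R=M$ it uses at most $4n^m$ queries in expectation. For $\delta=1/2$ these two costs are at most $(Ck/\epsilon)^k$ and $(Cm/\epsilon)^m$, where $C$ depends only on $L$. They match Theorems 1 and 2 up to the constant in the base. Intermediate values of $R$ give the rest of the trade-off.

Let $T^*(\epsilon,Q)$ be the infimum of all $T$ for which some sound verifier has the following property. On every input in which the candidate is a normalized $\epsilon$-RSM, it a.s. certifies $\mathsf T(F)\le T$ and makes at most $Q$ queries in expectation.

**Corollary 1.** *Fix $m$, $p$, $L\ge2$ and $\alpha>0$. Let $Q=\epsilon^{-\alpha}$ and $\epsilon\to0$.*

1. *If $\alpha<m$, then $T^*(\epsilon,Q)=\infty$ for all small $\epsilon$.*
2. *If $m<\alpha<m+p$, then $\ln T^*(\epsilon,Q)=(m+p-\alpha+o(1))\,\epsilon^{-1}\ln\epsilon^{-1}$.*
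3. *If $\alpha>m+p$, then $T^*(\epsilon,Q)=(1+o(1))/\epsilon$.*

### Verifiers that read the weights

Suppose now that $F$ is given explicitly as a ReLU network with rational weights. Let $m=1$, $L=2$ and $\mathcal X_s=[0,1/2]$, let $d$ be uniform, and let $p$ and the integer $1/\epsilon$ be given in unary. If $V(x)=x$ is an $\epsilon$-RSM of an admissible $F$, then stability has a proof of polynomial size. It consists of the at most $n$ trials with $J\ge1$ in a run of Algorithm 1 with $R=M$ and $\delta=1/2$. Comparable proofs of time bounds would yield circuit lower bounds.

**Theorem 4.** *In this setting, suppose that there is a polynomial-time proof checker for claims $\mathsf T(F)\le2^{1/(8\epsilon)}$ with two properties on admissible $F$. It accepts no false claim, and it accepts some proof of polynomial length whenever $V(x)=x$ is an $\epsilon$-RSM. Then $\mathsf{MA}=\mathsf{NP}$ and $\mathsf{NEXP}\not\subseteq\mathsf{P/poly}$.*

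This is a barrier to improvement, and not an unconditional lower bound. The proof lets a Boolean circuit, evaluated on the disturbance, choose the direction of the walk from Theorem 1.

## Conclusion

We determined the worst-case trade-off between queries and certified stabilization time for verifiers that rely on a Lipschitz constant and convex enclosures over boxes. In this model and in fixed dimension, the double grid of Lechner et al. (2022) is optimal up to a constant factor for any time bound that is subexponential in $1/\epsilon$. For stability alone, a few random evaluations per state cell replace the disturbance grid with no loss of soundness. Our results are theoretical, and we have not evaluated Algorithm 1 experimentally. It remains open what the trade-off is for smoother dynamics or polynomial enclosures.

---

# Supplementary Material

## Proofs of Theorem 1 and Theorem 2

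We first introduce a family of systems and prove two lemmas. Throughout, $t_+=\max\{t,0\}$ and $\mathrm{clip}(t)=\min\{1,t_+\}$. We use that an $l_1$-ball of radius $r$ in $\mathbb R^j$ has volume $(2r)^j/j!$, and that $j!\ge(j/e)^j$.

### An Aside on Biased Walks and Convex Hulls

**Biased walks** Fix $0<a\le b<1$ and let $\mathcal X_s=\{x_1\le b\}$. For a 1-Lipschitz function $g:\mathcal X\times\mathcal N\to[0,2a]$, let $F_g$ leave $x_2,\dots,x_m$ unchanged and replace $x_1$ by
$$\mathrm{clip}\big(x_1-a+\min\{g(\mathbf x,\omega),(x_1-b)_+\}\big).$$
The minimum is 1-Lipschitz and vanishes on $\mathcal X_s$. Hence $F_g$ is admissible with $L=2$.

**Lines and levels** A *line* is a set of states on which $x_2,\dots,x_m$ are fixed. Every trajectory stays on one line. The *level* of a state is $\ell(\mathbf x)=\lceil(x_1-b)/a\rceil$, so $\mathcal X_s=\{\ell\le0\}$. One step changes $x_1$ by at most $a$, and thus changes the level by at most $1$. On the slab
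$$Z=\{(\mathbf x,\omega):b+2a\le x_1\le1-a\},$$
the new first coordinate is exactly $x_1-a+g(\mathbf x,\omega)$. In particular, the level increases at every point of $Z$ where $g=2a$.

The first lemma adapts the usual hitting-time computation for birth-and-death chains (Levin and Peres 2017).

**Lemma 1.** *Fix a line and non-empty levels $i_0,\dots,i_1$ with $1\le i_0\le i_1$. Suppose that, from each state of the line at a level $i$ in this range, the level increases with probability at least $\gamma>0$ and decreases with probability at most $\beta_i$, where $\beta_i>0$. Then*
$$\mathsf T(F_g)\ge\prod_{i=i_0}^{i_1}\frac{\gamma}{\beta_i}.$$

*Proof.* Put $\Delta_{i_1+1}=1$, put $\Delta_i=(\gamma/\beta_i)\Delta_{i+1}$ for $i_0\le i\le i_1$, and put $\Delta_i=0$ otherwise. The function $h(\mathbf x)=\sum_{i\le\ell(\mathbf x)}\Delta_i$ is bounded and vanishes on $\mathcal X_s$. At a state of the line at level $i$, its expected one-step change is
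$$\mathbb P[\text{up}]\,\Delta_{i+1}-\mathbb P[\text{down}]\,\Delta_i.$$
This is at least $-1$ for $i=i_1+1$ and nonnegative for every other $i$.

Start on the line at level $i_0$ and write $T=T_{\mathcal X_s}$. Summing the one-step changes gives
$$\mathbb E[h(\mathbf x_{\min\{t,T\}})]\ge\Delta_{i_0}-\mathbb E[T]\quad\text{for all }t.$$
If $\mathbb E[T]=\infty$ we are done. Otherwise the left-hand side tends to $0$ by bounded convergence. Thus $\mathbb E[T]\ge\Delta_{i_0}$, which is the stated product. ∎

The second lemma shows that a convex hull sees a periodic function only near the corners of a box. Let $\sigma(\mathbf z)$ denote the sum of the coordinates of $\mathbf z$.

**Lemma 2.** *Let $S:\mathbb R\to\mathbb R$ be continuous and $\rho$-periodic with maximum $2a$, and let $g_0=S\circ\sigma$. Let $g$ be continuous on a box $B$, with $g_0\le g\le2a$. If $g=g_0$ at all points of $B$ within distance $2\rho$ of a corner of $B$, then the graphs of $g$ and $g_0$ over $B$ have the same convex hull.*

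*Proof.* Both graphs are compact, so it suffices to show that
$$\max_{\mathbf z\in B}\big(\mathbf v\cdot\mathbf z+t\,g(\mathbf z)\big)=\max_{\mathbf z\in B}\big(\mathbf v\cdot\mathbf z+t\,g_0(\mathbf z)\big)\tag{1}$$
for every vector $\mathbf v$ and scalar $t$. Let $\mathbf c$ be a corner of $B$ that maximizes $\mathbf v\cdot\mathbf z$. Moving any coordinate of $\mathbf z$ toward that of $\mathbf c$ keeps $\mathbf z$ in $B$ and does not decrease $\mathbf v\cdot\mathbf z$.

Call $\mathbf z$ *far* if $\|\mathbf z-\mathbf c\|_1>2\rho$. For a far point, either the coordinates with $z_i<c_i$ or those with $z_i>c_i$ contribute more than $\rho$ to this distance. By moving only those coordinates toward $\mathbf c$, we can shift $\sigma(\mathbf z)$ in one direction by any amount in $[0,\rho]$.

To prove "$\ge$" in (1), take a maximizer of the right-hand side and, while it is far, shift it by exactly $\rho$. Each shift preserves $g_0$ and reduces the distance to $\mathbf c$ by $\rho$. We reach a maximizer that is not far, and there $g=g_0$.

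The inequality "$\le$" follows from $g\ge g_0$ when $t\le0$. Let $t>0$ and $\mathbf z\in B$. If $\mathbf z$ is not far, then $g(\mathbf z)=g_0(\mathbf z)$. If it is far, shift it to a point $\mathbf z'$ with $g_0(\mathbf z')=2a$. Then $\mathbf v\cdot\mathbf z'+t\,g_0(\mathbf z')\ge\mathbf v\cdot\mathbf z+t\,g(\mathbf z)$. ∎

### Theorem Proofs

**Proof of Theorem 1.**

*The system $F_0$.* Put
$$a=\frac{\epsilon}{1-\delta/2},\qquad b=\frac\delta4,\qquad\rho=\frac1{\lfloor\delta/(16a)\rfloor}.$$
Then $a\le4\epsilon/3\le\delta/32$ and $16a/\delta\le\rho\le32a/\delta$. Define
$$S(t)=\min\{2a,\ (3a-\mathrm{dist}(t,\rho\mathbb Z))_+\},\qquad g_0=S\circ\sigma,\qquad F_0=F_{g_0}.$$
The function $g_0$ is 1-Lipschitz. Since $\rho>6a$, in each period $S$ has integral $8a^2$ and equals $2a$ on a set of length $2a$. Since $1/\rho$ is an integer, $\sigma(\mathbf x,\omega)$ is uniform modulo $\rho$ for each fixed $\mathbf x$. Therefore
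$$\mathbb E_\omega[g_0(\mathbf x,\omega)]=\frac{8a^2}\rho\le\frac{a\delta}2,\qquad\mathbb P_\omega[g_0(\mathbf x,\omega)=2a]=\frac{2a}\rho\ge\frac\delta{16}.\tag{2}$$

If $x_1>b$, the new first coordinate is at most $x_1-a+g_0(\mathbf x,\omega)$. By (2), its expected value is at most $x_1-\epsilon$. Hence $V(\mathbf x)=x_1$ is a normalized $\epsilon$-RSM and $\mathsf T(F_0)\le1/\epsilon$. From $x_1=1$, at least $(1-b)/a\ge(1-\delta)/\epsilon$ steps are needed to reach the target.

For the network size we use repeated folding, as in Telgarsky (2016). The map $t\mapsto|t-2^i\rho|$ sends $[0,2^{i+1}\rho]$ to $[0,2^i\rho]$ and preserves the distance to $\rho\mathbb Z$. After $\lceil\log_2(k/\rho)\rceil$ folds, the value $\sigma\in[0,k]$ becomes a number $t\in[0,\rho]$, for which this distance is $\min\{t,\rho-t\}$. Each fold takes two ReLU units, and the rest of $F_0$ takes a constant number.

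*The system $G$.* Intersect each queried box with $Z$, and let $P$ be the set of corners of the non-empty intersections. Then $|P|\le2^kQ$, and the projection of $P$ to $\mathcal X$ has at most $2^mQ$ points. With the convention that the distance to the empty set is infinite, define
$$A=\{\mathbf z:\mathrm{dist}(\mathbf z,P)\le2\rho\}\cup\{x_1\le b+2a\}\cup\{x_1\ge1-a\},$$
$$g(\mathbf z)=\max\big\{g_0(\mathbf z),\ \min\{2a,\mathrm{dist}(\mathbf z,A)\}\big\},\qquad G=F_g.$$
The function $g$ is 1-Lipschitz, satisfies $g_0\le g\le2a$, and equals $g_0$ on $A$. In particular, $G$ is admissible.

Let $B$ be a queried box. On $B\setminus Z$ we have $G=F_0$. Over $B\cap Z$, the graphs of $G$ and $F_0$ are the images of the graphs of $g$ and $g_0$ under one affine map, so they have the same convex hull by Lemma 2. The convex hull of a union is determined by the convex hulls of its parts. Thus $G$ and $F_0$ give the same answer to $B$.

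*The inner levels.* Call the levels $5,\dots,\lfloor(1-3a-b)/a\rfloor$ *inner*, and let $H$ be their number. Then $aH\ge1-b-8a\ge1-\delta/2$, so
$$aH\ge\frac34,\qquad H\ge\frac{(1-\delta/2)^2}{\epsilon}\ge\frac{1-\delta}\epsilon.\tag{3}$$
A state $\mathbf x$ at an inner level satisfies $b+4a\le x_1\le1-3a$. For such a state,
$$\mathrm{dist}((\mathbf x,\omega),P)\ge2\rho+2a\quad\Longrightarrow\quad g(\mathbf x,\omega)=2a,\tag{4}$$
and in this case the level increases under $G$.

Put $r=2\rho+3a\le88\epsilon/\delta$. For any $j\ge1$, the $r$-neighborhood of at most $2^jQ$ points in $\mathbb R^j$ has volume at most
$$Q\Big(\frac{4er}{j}\Big)^j\le Q\Big(\frac{1000\,\epsilon}{\delta j}\Big)^j=\Big(\frac\delta5\Big)^j\frac{Q}{(cj/\epsilon)^j}.\tag{5}$$

*Part 1.* Let $s=(ck/\epsilon)^k/Q$. Since $\mathsf T(G)\ge1$, we may assume $s\ge1$. Let $U$ be the $r$-neighborhood of $P$ in $\mathcal X\times\mathcal N$. By (5) with $j=k\ge2$, and since $\delta\le1/2$, its volume is at most $v:=\delta/(50s)$. By Fubini's theorem, there is a line over which the section of $U$ has $(1+p)$-dimensional volume at most $v$. Fix this line.

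For an inner level $i$, let $E_i$ be the set of all $\omega$ such that $\mathrm{dist}((\mathbf x,\omega),P)<2\rho+2a$ for some state $\mathbf x$ of the line at level $i$. This set is open in $\mathcal N$, and we put $q_i=d(E_i)$. A level has length $a$, so for $\omega\in E_i$ we have $(\mathbf x',\omega)\in U$ for every state $\mathbf x'$ of the line at level $i$. Hence $a\sum_iq_i\le v$. By (3), the mean of the $q_i$ is at most $q:=4v/3$.

From any state of the line at inner level $i$, the level decreases with probability at most $q_i$, by (4). It increases with probability at least $\delta/16$, by (2) and $g\ge g_0$. Apply Lemma 1 with $\gamma=\delta/16$ and $\beta_i=q_i+q$. By the inequality of arithmetic and geometric means, and by (3),
$$\mathsf T(G)\ge\prod_i\frac{\delta/16}{q_i+q}\ge\Big(\frac{\delta}{32q}\Big)^H=\Big(\frac{150}{128}\,s\Big)^H\ge s^{(1-\delta)/\epsilon}.$$

*Part 2.* Suppose $Q<(cm/\epsilon)^m$. By (5) with $j=m$, the states within distance $r$ of the projection of $P$ have volume less than $1/10$. The inner levels have volume $aH\ge3/4$. So some state $\mathbf x$ at an inner level is at distance more than $r$ from this projection.

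The premise of (4) then holds for every $\omega$ and every state with the same line and level as $\mathbf x$. From all these states, the level surely increases. Levels change by at most $1$ per step, so a trajectory from $\mathbf x$ never falls below level $\ell(\mathbf x)$. It stays at distance at least $4a$ from $\mathcal X_s$, and $G$ is not stable. ∎

**Proof of Theorem 2.** Put $a=2\epsilon$. For a closed set $A\subseteq\mathcal X\times\mathcal N$, let $F^A$ leave $x_2,\dots,x_m$ unchanged and replace $x_1$ by
$$\big(x_1-\min\{a,\mathrm{dist}((\mathbf x,\omega),A)\}\big)_+.$$
This map is 2-Lipschitz and never increases $x_1$, so it is admissible.

Let $\mathcal Y$ be a maximal subset of $\mathcal X\setminus\mathcal X_s$ with pairwise distances at least $2a$. The balls of radius $2a$ around its points cover $\mathcal X\setminus\mathcal X_s$, so $|\mathcal Y|\ge m!/(2(4a)^m)$. Put $N=\lfloor p!/(2(2a)^p)\rfloor$. Since $2a\le1/2$, we have $N\ge p!/(4(2a)^p)$. Using $m!\,p!\ge k!/2^k$ and $k\ge2$, we obtain
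$$|\mathcal Y|\,N\ge\frac{m!\,p!}{4(8\epsilon)^k}\ge\Big(\frac{k}{32e\epsilon}\Big)^k\ge\Big(\frac k{90\epsilon}\Big)^k.$$

The adversary maintains a set $\Omega_{\mathbf y}\subseteq\mathcal N$ for each $\mathbf y\in\mathcal Y$, initially empty, and puts $A=\bigcup_{\mathbf y}\{\mathbf y\}\times\Omega_{\mathbf y}$. Call $\Omega_{\mathbf y}$ *full* if it has $N$ elements. For a query $(\mathbf x,\omega)$, at most one $\mathbf y$ satisfies $\|\mathbf x-\mathbf y\|_1<a$. If there is one and $\Omega_{\mathbf y}$ is not full, the adversary adds $\omega$ to $\Omega_{\mathbf y}$. It then answers according to the current $F^A$.

Later additions do not change this answer, as the following three cases show.

- If there is no such $\mathbf y$, then $\min\{a,\mathrm{dist}((\mathbf x,\omega),A)\}$ always equals $a$.
- If $\Omega_{\mathbf y}$ was already full, this minimum depends only on $\Omega_{\mathbf y}$, which no longer changes.
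- Otherwise $\omega\in\Omega_{\mathbf y}$ and the minimum equals $\|\mathbf x-\mathbf y\|_1$. This remains true under any enlargement of the sets.

At every stage, $V$ is an $\epsilon$-RSM for $F^A$. Indeed, for each $\mathbf x\notin\mathcal X_s$, the event $\mathrm{dist}((\mathbf x,\omega),A)<a$ has probability at most $N(2a)^p/p!\le1/2$. Outside this event, $x_1$ decreases by $a=2\epsilon$.

Suppose that the verifier makes fewer than $|\mathcal Y|N$ queries on each such system. Let the adversary answer up to $|\mathcal Y|N-1$ queries. All answers agree with the final $F^A$, so the verifier certifies stability with no further query. Some $\Omega_{\mathbf y}$ is not full at the end, and thus was never full. Replacing it by $\mathcal N$ changes no answer, but makes $\mathbf y$ a fixed point for every disturbance. The resulting admissible system is not stable, which contradicts soundness. ∎

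## Proofs of Theorem 3, Corollary 1 and Theorem 4

**Proof of Theorem 3.** The decrease $D(\mathbf x,\omega)=V(\mathbf x)-V(F(\mathbf x,\omega))$ is $K$-Lipschitz and at most $1$. The weights satisfy $\sum_jw_{rj}=1$ and $\frac1R\sum_rw_{rj}=d(\mathcal N_j)$. Hence
$$d_r=\sum_{j:\,w_{rj}>0}w_{rj}\,d(\,\cdot\mid\mathcal N_j)$$
is a probability distribution, and $d=\frac1R\sum_rd_r$.

*Part 1.* Consider a trial at $\mathbf x\in C_i$ with $J\ge1$, so that $Y\ge\theta+(J+1)K\tau$. Every state $\mathbf x'$ in the cells $C_i,\dots,C_{\min\{n,i+J-1\}}$ is within distance $J\tau$ of $\mathbf x$. Every $\omega\in\mathcal N_j$ is within distance $\tau$ of $\omega^j$. Therefore
$$\mathbb E_{\omega\sim d_r}[D(\mathbf x',\omega)]\ge Y-(J+1)K\tau\ge\theta.\tag{6}$$
So when the algorithm returns, every $\mathbf x'\notin\mathcal X_s$ satisfies (6) for some $r$. If $R=1$, this says that $V$ is a $\theta$-RSM, and Proposition 1 gives the claim.

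For general $R$, put $\lambda=\theta^{-1}\ln(R(1+\theta))$. By $d\ge d_r/R$, Jensen's inequality and (6),
$$\mathbb E_{\omega\sim d}\big[e^{\lambda D(\mathbf x',\omega)}\big]\ge\frac1R\,\mathbb E_{\omega\sim d_r}\big[e^{\lambda D(\mathbf x',\omega)}\big]\ge\frac{e^{\lambda\theta}}R=1+\theta.$$
The function $W=e^{\lambda(1-V)}$ takes values in $[1,e^\lambda]$. For $\mathbf x'\notin\mathcal X_s$ it satisfies
$$\mathbb E_{\omega\sim d}[W(F(\mathbf x',\omega))]=W(\mathbf x')\,\mathbb E_{\omega\sim d}\big[e^{\lambda D(\mathbf x',\omega)}\big]\ge W(\mathbf x')+\theta.$$
Thus $e^\lambda-W$ is a $\theta$-RSM. It is at most $e^\lambda=R^{1/\theta}(1+\theta)^{1/\theta}\le eR^{1/\theta}$, and Proposition 1 gives the claim.

*Part 2.* Condition on everything that precedes the draw of $r$ in a trial. Since $\mathbf x\notin\mathcal X_s$ and $\epsilon-\theta=4K\tau$,
$$\mathbb E_r[Y]=\sum_jd(\mathcal N_j)\,D(\mathbf x,\omega^j)\ge\epsilon-K\tau=\theta+3K\tau.$$
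As $J\ge(Y-\theta)/(K\tau)-2$, it follows that $\mathbb E_r[J]\ge1$.

We also have $0\le J\le1/(K\tau)\le n$, so the values of $J$ within one column sum to at most $2n$. Let $\nu$ be the number of trials in the column, and let $J_t$ be the value in trial $t$. The event $\{\nu\ge t\}$ is determined before the $t$-th draw. Hence
$$2n\ge\sum_{t\ge1}\mathbb E\big[J_t\,\mathbb I_{\nu\ge t}\big]\ge\sum_{t\ge1}\mathbb P[\nu\ge t]=\mathbb E[\nu].$$
In particular, $\nu$ is a.s. finite. Given the past, a trial makes at most $(M+R-1)/R\le M/R+1$ queries in expectation. The same summation bounds the expected number of queries in the column by $2n(M/R+1)$. Summing over the $n^{m-1}$ columns proves the claim. ∎

**Proof of Corollary 1.** Fix $\delta\in(0,1/2]$ and let $\epsilon$ be small.

For the lower bounds, consider a verifier as in the definition of $T^*$, applied to $F_0$. Some run certifies $T$ with at most $Q$ queries. Let $G$ be the system that Theorem 1 gives for these queries. Both $F_0$ and $G$ are admissible because $L\ge2$, so soundness gives $T\ge\mathsf T(G)$ and $T\ge\mathsf T(F_0)\ge(1-\delta)/\epsilon$. If $\alpha<m$, then $G$ is not stable, so no such verifier exists. If $\alpha<k$, then
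$$\ln T\ge\frac{1-\delta}{\epsilon}\Big((k-\alpha)\ln\frac1\epsilon-O(1)\Big).$$

For the upper bounds, let $\alpha>m$ and run Algorithm 1 with $R=\lceil4n^mM/Q\rceil$. The expected number of queries is at most $Q/2+2n^m$, which is at most $Q$ for small $\epsilon$. If $\alpha>k$, then $R=1$ for small $\epsilon$, and the returned bound is $1/((1-\delta)\epsilon)$. If $\alpha<k$, then $R=O(\epsilon^{\alpha-k})$, and the logarithm of the returned bound is at most
$$\frac1{(1-\delta)\epsilon}\Big((k-\alpha)\ln\frac1\epsilon+O(1)\Big).$$
The implied constants do not depend on $\epsilon$. Letting first $\epsilon\to0$ and then $\delta\to0$ completes the proof. ∎

**Proof of Theorem 4.** Let $C$ be a Boolean circuit with $p\ge1$ inputs. Replace its AND, OR and NOT gates by $\min$, $\max$ and $t\mapsto1-t$. Feed its $j$-th input with $\mathrm{clip}(16p(\omega[j]-\frac12)+\frac12)$, where $\omega[j]$ is the $j$-th coordinate of $\omega$. This gives a $16p$-Lipschitz ReLU network $\tilde C:\mathcal N\to[0,1]$. Outside an event of probability at most $1/16$, it equals the value of $C$ on the uniform bits $\mathbb I_{\omega[j]>1/2}$.

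Put $a=1/(32p)$, $b=1/2$, $\epsilon=a/2$ and $g=2a\tilde C$. Then $g$ is 1-Lipschitz, so the biased walk $F_g$ is admissible. Its network can be built from $C$ in polynomial time. We distinguish two cases.

- Suppose that $C$ outputs $1$ on at most $1/8$ of its inputs. Then $\mathbb E[g]\le3a/8$, so $V(x)=x$ is an $\epsilon$-RSM. The checker accepts some proof of polynomial length.
- Suppose that $C$ outputs $1$ on at least $7/8$ of its inputs. At levels $3,\dots,16p-1$, the level then increases with probability at least $3/4$. Lemma 1 gives $\mathsf T(F_g)\ge3^{16p-3}>2^{8p}=2^{1/(8\epsilon)}$. The checker accepts no proof.

Now take a language in $\mathsf{MA}$ and a protocol for it with error at most $1/8$. A nondeterministic machine guesses Merlin's message and forms the circuit $C$ that outputs $1$ on exactly those random strings on which Arthur rejects. It then guesses and checks a proof for $F_g$. For a word in the language, some message leads to the first case. For a word outside the language, every message leads to the second. Hence $\mathsf{MA}=\mathsf{NP}$.

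Impagliazzo, Kabanets, and Wigderson (2002) proved that $\mathsf{NEXP}\subseteq\mathsf{P/poly}$ implies $\mathsf{NEXP}=\mathsf{MA}$. This inclusion would therefore give $\mathsf{NEXP}=\mathsf{NP}$, contradicting the nondeterministic time hierarchy theorem. ∎
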